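\documentclass[11pt,aps,pre,nofootinbib,notitlepage,a4paper]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\tP}{\tilde P}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\torus}{\mathbb{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\idf}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\qu}{q^{\mathrm{urn}}}

\begin{document}

\title{Model-free importance sampling of large deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Efficient importance sampling of Markov processes is normally based on the exponential tilting, whose construction amounts to solving the large deviation problem itself. We show that, on the exponential scale, this knowledge is not needed. We construct one explicit change of measure, based on P\'olya urns, which reads the state of the process but depends neither on the dynamics, nor on the observable, nor on the event. It is asymptotically efficient for every stationary hyperbounded Markov chain, every additive observable having all exponential moments and a convex rate function, and every continuity set of finite rate. For uniformly recurrent chains, bounded observables and half-line events, the same sampler remains optimal when only a function of the state can be read: it is efficient whenever any sampler with that information is, and it attains the smallest possible sample size exponent, which is a conditional mutual information. If, in addition, the dynamics is smooth on a torus and satisfies an observability condition, then a sub-exponential sample suffices without reading the state at all if and only if the top Lyapunov exponent along the tilted trajectories is not positive. For random diffeomorphisms of the circle, the corresponding variance exponent is determined by the moment Lyapunov exponent of order $1/2$.
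\end{abstract}

\maketitle

\section{Introduction}

The fluctuations of time averages of Markov processes are described by rate functions, which play a central role in queueing theory and in the statistical physics of nonequilibrium systems \cite{dembo,touchette}. These functions are rarely known explicitly, and the probabilities that they describe are too small to be estimated by direct simulation. Importance sampling (IS) deals with this difficulty by simulating a modified process and weighting its trajectories by a likelihood factor \cite{bucklew}. The modification is called asymptotically efficient when the relative variance of the estimator grows sub-exponentially with the length of the trajectories.

The standard modification is the exponential tilting, realized by the so-called driven process \cite{chetrite}. For uniformly recurrent chains and half-line events, it is the only efficient choice among homogeneous Markov chains \cite{bns}. It can fail for nonconvex events \cite{gw}, but Dupuis and Wang \cite{dw} proved, again under uniform recurrence, that efficiency is restored if the tilting parameter is adjusted along the trajectory by dynamic programming. Mixtures of tiltings also reduce the dependence on the event \cite{bnw,chanlai,gj}. For a Markov process, however, the tilting involves the principal eigenfunction of an operator whose eigenvalue already gives the rate function. Practical methods therefore learn or approximate the driven process, model by model \cite{ferre,coghi,jacobson}. Alternatives to the tilting have been developed for other asymptotic regimes, such as tails of random vectors \cite{deo} and small noise \cite{li}.

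Guyader and Touchette \cite{gt} characterized the efficiency of a given change of measure through the joint large deviations of the observable and the likelihood factor. They closed their paper by asking whether anything can be gained by giving up the exponential tilting, in view of the circularity just described. They also observed that leaving a single random variable untilted can destroy efficiency, although this does not happen for sample means of bounded variables. These two points lead to the question studied here: what does a sampler have to know about a process in order to be efficient?

We find that it needs no knowledge of the model, but that it may need to watch the state. Our sampler leaves the simulation program untouched and only replaces its random number generator by a family of P\'olya urns. We prove four results about it.
\begin{itemize}
\item When the urns can read the state, they are efficient for all stationary hyperbounded chains, all additive observables with all exponential moments and a convex rate function, and all continuity sets of finite rate (Theorem~\ref{thm1}). This class contains the uniformly recurrent chains and bounded observables of \cite{dw}, as well as noncompact examples such as the Ornstein--Uhlenbeck process.

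\item When they can read only a function of the state, such as a reaction coordinate, they are efficient as soon as some sampler reading that function is efficient, even one designed with complete knowledge of the problem (Theorem~\ref{thm2}). This is proved for uniformly recurrent chains, bounded observables and half-line events.

\item In the same setting, they attain the smallest exponent of the sample size that any such sampler needs to be accurate in probability (Theorem~\ref{thm3}).

\item When nothing is read and the dynamics is moreover smooth on a torus and observable, that exponent vanishes exactly when the driven trajectories are not chaotic (Theorem~\ref{thm4}).
\end{itemize}
These are statements about exponents. We do not control the sub-exponential factors, which can be very large, and we do not propose the urn sampler as a finished numerical method.

Several of our tools come from other fields. The pathwise bound for urns is a classical fact of universal coding \cite{kt,mf}, and the use of hypercontractivity to decouple blocks is standard in large deviation theory \cite{ds}. The passage from the likelihood factor to the sample size follows Chatterjee and Diaconis \cite{cd}; see also \cite{bai,beh}. Theorem~\ref{thm4} uses covering arguments of Ruelle \cite{ruelle} and Yomdin \cite{yomdin}. It is close in spirit to the data-rate theorems of control theory \cite{tm,kawan} and to the role of synchronization in noise-guided path sampling \cite{gingrich}.

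We define the estimation problem in Sec.~\ref{secis} and prove our results in Sec.~\ref{secresults}. In Sec.~\ref{secex} we apply them to finite chains and to diffusions, including a ring model whose thresholds are found exactly. Technical estimates are collected in the appendices.

\section{Importance sampling of Markov processes}
\label{secis}

We describe in this section the processes considered, the information available to a sampler, and the facts about the exponential tilting used in the proofs.

\subsection{Large deviation probabilities}

We represent a Markov chain in the way that it is simulated:
\be
X_t=F(X_{t-1},U_t),\qquad t\geq 1.
\label{eqmodel}
\ee
The state $X_t$ belongs to a standard Borel space $\cX$, the map $F$ is measurable, and the \emph{random numbers} $U_t$ are uniform on $[0,1)$, independent of each other and of $X_0$. Every Markov chain on $\cX$ has such a representation. We write $T$ for the transition operator and fix an invariant probability measure $\mu$. The symbols $P$ and $\EX$ refer to $X_0\sim\mu$, and $P_x$ and $\EX_x$ to $X_0=x$. Norms $\|\cdot\|_p$ are taken with respect to $\mu$ or $P$, and $\cF_t=\sigma(X_0,U_1,\ldots,U_t)$.

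Given a measurable function $g$ with values in $\reals^D$, the observable is
\be
M_n=\frac{S_n}{n},\qquad S_n=\sum_{t=1}^n g(X_{t-1},U_t),
\ee
and the quantity to be estimated is $p_n=P(M_n\in B)$.

\begin{assumption}
\label{hyp1}
The chain is hyperbounded, meaning that some power $T^\ell$ is bounded from $L^2(\mu)$ to $L^4(\mu)$. Moreover, $\EX[e^{a|g(X_0,U_1)|}]<\infty$ for all $a>0$, and $M_n$ satisfies the large deviation principle (LDP) with a convex good rate function $I$.
\end{assumption}

Under this assumption, Lemma~\ref{lemhyper}(a) in Appendix~\ref{apphyper} shows that exponential moments of $S_n$ grow at most exponentially. By \cite[Thm.~4.5.10]{dembo}, the scaled cumulant generating function then exists, is finite, and determines $I$:
\be
\lambda(k)=\lim_{n\to\infty}\frac1n\log\EX[e^{\langle k,S_n\rangle}],\qquad I(b)=\sup_{k\in\reals^D}\{\langle k,b\rangle-\lambda(k)\}.
\label{eqlf}
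\ee
Being convex and finite, $\lambda$ is continuous. We call a Borel set $B$ \emph{good} if the infima of $I$ over its interior and over its closure $\bar B$ have the same finite value $I(B)$. In this case $p_n=e^{-nI(B)+o(n)}$.

Our optimality results need a stronger condition, which is the one used in \cite{dw}.

\begin{assumption}
\label{hyp2}
The function $g$ is bounded, and the chain is uniformly recurrent: for some $\ell$ and $C_0$,
\be
C_0^{-1}\mu\leq P_x(X_\ell\in\cdot)\leq C_0\,\mu\qquad\text{for all }x\in\cX.
\ee
\end{assumption}

This implies Assumption~\ref{hyp1}, with an LDP that is uniform in the starting point; see Sec.~\ref{sectilt}.

\subsection{Samplers and asymptotic efficiency}

A \emph{sensor} is a measurable map $h:\cX\to[0,1)$, and $Y_t=h(X_t)$ is its reading at time $t$. Since every standard Borel space embeds in $[0,1)$, vector-valued readings are included. We speak of \emph{full feedback} when $h$ is injective, and of \emph{blind} sampling when $h$ is constant.

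A \emph{rule} of length $n$ is a sequence of positive, jointly measurable probability densities
\be
u\mapsto\theta_t(u\mid Y_0,U_1,Y_1,\ldots,U_{t-1},Y_{t-1}),\qquad 1\leq t\leq n,
\ee
from which the random numbers are drawn in turn. A \emph{sampler} is a choice of one such rule for each $n$. It is allowed to depend on $F$, $\mu$, $g$ and $B$, but it has access to the trajectory only through the sensor and its own random numbers. The law of $X_0$ and the recursion \eqref{eqmodel} are unchanged. The resulting law $Q_n$ thus has the density
\be
q_n=\frac{dQ_n}{dP}=\prod_{t=1}^n\theta_t(U_t\mid Y_0,U_1,\ldots,Y_{t-1})
\ee
on $\cF_n$, and the likelihood factor is $L_n=1/q_n$. A blind rule is simply a positive probability density on $[0,1)^n$.

With $N$ independent trajectories drawn from $Q_n$, the IS estimator is
\be
\hat p_n^N=\frac1N\sum_{i=1}^N L_n^{(i)}\,\idf_{M_n^{(i)}\in B}.
\ee
It is unbiased, and each term has second moment $\EX[\idf_{M_n\in B}/q_n]\geq p_n^2$. The sampler is \emph{asymptotically efficient}, or simply efficient, for a good set $B$ if
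\be
\lim_{n\to\infty}-\frac1n\log\EX\left[\frac{\idf_{M_n\in B}}{q_n}\right]=2I(B).
\ee
The following form of Chernoff's bound allows us to treat all sets at once.

\begin{lemma}
\label{lemchernoff}
Under Assumption~\ref{hyp1}, suppose that one sampler satisfies
\be
\limsup_{n\to\infty}\frac1n\log\EX\left[\frac{e^{2\langle k,S_n\rangle}}{q_n}\right]\leq2\lambda(k)\qquad\text{for all }k\in\reals^D.
\label{eqcrit}
\ee
Then it is efficient for every good set.
\end{lemma}

\begin{proof}
Fix $c<I(B)$ and let $O_k=\{b:\langle k,b\rangle-\lambda(k)>c\}$. By \eqref{eqlf}, these open sets cover $\bar B$. Those obtained when $\pm k$ is a basis vector cover the complement of a compact set, so finitely many $O_k$ cover $\bar B$. For each of them, \eqref{eqcrit} and Markov's inequality give $\EX[\idf_{M_n\in O_k}/q_n]\leq e^{-2nc+o(n)}$. We conclude by letting $c\uparrow I(B)$.
\end{proof}

\subsection{Exponential tilting}
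\label{sectilt}

Suppose that Assumption~\ref{hyp2} holds. The pairs $(X_{t-1},U_t)$ then form a uniformly recurrent chain, to which the Perron--Frobenius theory of \cite{inn} applies; see also \cite[Sec.~2.2]{dw}. According to this theory, $\lambda$ is analytic, the LDP holds uniformly in $X_0$ with the rate function \eqref{eqlf}, and for each $k$ there is a function $r_k$, bounded above and away from zero, such that
\be
z(x,u)=e^{\langle k,g(x,u)\rangle-\lambda(k)}\,\frac{r_k(F(x,u))}{r_k(x)}
\ee
is a probability density in $u$. In particular, $K^{-1}\leq z\leq K$ for some constant $K$.

The \emph{driven process} is obtained by drawing $U_t$ from $z(X_{t-1},\cdot)$. Its law $\tP_x$ has the density
\be
Z_n=\prod_{t=1}^nz(X_{t-1},U_t)=e^{\langle k,S_n\rangle-n\lambda(k)}\,\frac{r_k(X_n)}{r_k(X_0)}
\label{eqZ}
\ee
with respect to $P_x$ on $\cF_n$. We write $Z_n(x,\bu)$ when we need to display the starting point and the random numbers. The driven process is uniformly recurrent, and its invariant law $\tilde\mu$ lies between two positive multiples of $\mu$. We denote by $\tP$ and $\tE$ its stationary version, indexed by $t\in\mathbb Z$. This version is ergodic and satisfies $\tE[g(X_0,U_1)]=\nabla\lambda(k)$.

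Our lower bounds concern the events for which the tilting is traditionally used.

\begin{assumption}
\label{hyp3}
The observable is scalar and $B=[b,\infty)$, where $b=\lambda'(k)$ for some $k>0$ with $\lambda''(k)>0$.
\end{assumption}

In this case $I(B)=I(b)=kb-\lambda(k)$, and $I$ is smooth near $b$ with $I'(b)=k$.

\section{Urn approach to asymptotic efficiency}
\label{secresults}

The idea of this section is that a single sampler can dominate, up to a sub-exponential factor and on every trajectory, a whole class of finitely described samplers. It is then enough to prove that a good sampler exists in that class, since the simulation never has to find it.

\subsection{Urn sampler}

Let $[u]_j$ denote the first $j$ binary digits of $u\in[0,1)$, seen as one letter in an alphabet of size $2^j$. For a horizon $n\geq16$, we take
\be
j=j_n=\lfloor\tfrac12\log_2\log_2n\rfloor.
\ee
At time $t$, let $t_0$ be the largest multiple of $2^j$ smaller than $t$, and define the \emph{context}
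\be
c_t=\big([Y_{t_0}]_j,[U_{t_0+1}]_j,[Y_{t_0+1}]_j,\ldots,[U_{t-1}]_j,[Y_{t-1}]_j\big).
\ee
Each context has its own urn, which initially holds one ball for each letter. To generate $U_t$, we draw a ball from the urn $c_t$, use its letter as $[U_t]_j$, and return it with a second ball bearing the same letter. The other digits of $U_t$ are uniform. In other words,
\be
\theta_t(u)=2^j\,\frac{1+n_t(c_t,[u]_j)}{2^j+\sum_a n_t(c_t,a)},
\label{equrn}
\ee
where $n_t(c,a)$ counts the times $s<t$ with $c_s=c$ and $[U_s]_j=a$. The urns are reset for each trajectory. We call this the \emph{urn sampler} and write $\qu_n$ for its density. Formula \eqref{equrn} involves none of $F$, $\mu$, $g$ and $B$, and it gives the likelihood factor as the simulation runs.

A rule $\theta$ of length $m$ defines a sampler, with density $q_n^\theta$, by restarting it every $m$ steps. We say that $\theta$ is \emph{simple} if it depends on only finitely many binary digits of its arguments.

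\begin{lemma}
\label{lemurn}
If $\theta$ is a simple rule whose length is a power of two, then $\qu_n\geq e^{-o(n)}q_n^\theta$, uniformly over all trajectories.
\end{lemma}

\begin{proof}
Consider an urn with $A=2^j$ letters that is used $s$ times, the letter $a$ being drawn $s_a$ times. For every probability vector $(\pi_a)$, the probability of this sequence of draws satisfies
\be
\frac{(A-1)!\,\prod_as_a!}{(s+A-1)!}=\binom{s+A-1}{A-1}^{-1}\frac{\prod_as_a!}{s!}\geq(n+1)^{-A}\prod_a\pi_a^{s_a},
\label{eqregret}
\ee
because a multinomial probability is at most $1$.

For large $n$, the length of $\theta$ divides $2^j$ and $\theta$ uses at most $j$ digits of each argument. Its density at time $t$ is then of the form $2^j\pi_{[u]_j}(c_t)$, where $\pi(c)$ is a probability vector for each context $c$. Multiplying \eqref{eqregret} over the contexts gives $\qu_n\geq(n+1)^{-W}q_n^\theta$, where $W$ is the number of pairs $(c,a)$. Such a pair is a word of at most $2^{j+1}$ letters, so $W\leq2^{1+j2^{j+1}}=n^{o(1)}$.
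\end{proof}

\begin{lemma}
\label{lemsimple}
Let $\theta$ be a rule of length $m$. There are simple rules $\theta^{(j)}$ of length $m$ such that $q_m^{\theta^{(j)}}\to q_m^\theta$ almost surely under $P$. They inherit any constant upper or lower bound satisfied by the densities $\theta_t$.
\end{lemma}

\begin{proof}
Take the conditional expectation under $P$ of $\theta_t(U_t\mid Y_0,\ldots,Y_{t-1})$ given the first $j$ digits of all its arguments, and use the value $1$ on digit histories of probability zero. The result is a positive probability density in $U_t$, since $U_t$ is uniform and independent of the other arguments. It converges by the martingale convergence theorem.
\end{proof}

\subsection{Efficiency with full feedback}

\begin{theorem}
\label{thm1}
Under Assumption~\ref{hyp1}, the urn sampler with full feedback is asymptotically efficient for every good set $B$.
\end{theorem}

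\begin{proof}
We verify \eqref{eqcrit}. Fix $k$, conjugate exponents $p,p'\in(1,\infty)$, and a power of two $m\geq\ell$. Define
\be
\psi_m(x)=\EX_x[e^{\langle k,S_m\rangle}],\qquad\zeta=\frac{e^{\langle k,S_m\rangle}}{\psi_m(X_0)},
\ee
and
\be
\zeta_j=\tfrac12+\tfrac12\,\EX\big[\zeta\,\big|\,[Y_0]_j,[U_1]_j,\ldots,[U_m]_j\big],
\ee
with $\zeta_j=1$ for values of $[Y_0]_j$ having probability zero. Given $Y_0$, the function $\zeta_j$ is a probability density in $(U_1,\ldots,U_m)$. Its successive conditional densities form a simple rule $\theta$.

Since $h$ is injective, $Y_0$ and $X_0$ generate the same $\sigma$-field, so $\zeta_j\to(1+\zeta)/2$ almost surely. The ratio $G=e^{\langle k,S_m\rangle}/\zeta_j$ therefore tends to a limit that is at most $2\psi_m(X_0)$. It is also dominated by $2e^{\langle k,S_m\rangle}$, which has moments of all orders. We can thus fix $j$ such that
\be
\|G\|_{8p'}\leq3\|\psi_m\|_{8p'}.
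\ee

Cut the time into blocks of length $m$. Then $e^{\langle k,S_n\rangle}/q_n^\theta=\prod_iG_i$, where $G_i$ is the copy of $G$ on block $i$. An incomplete last block contributes a factor whose moments are bounded uniformly in $n$. H\"older's inequality and Lemma~\ref{lemhyper}(a), applied to the variables $G_i^{p'}$, give
\be
\EX\left[\frac{e^{2\langle k,S_n\rangle}}{q_n^\theta}\right]\leq\|e^{\langle k,S_n\rangle}\|_p\,\Big\|\prod_iG_i\Big\|_{p'}\leq\|e^{\langle k,S_n\rangle}\|_p\prod_i\big(C_1\|G_i\|_{8p'}\big),
\ee
where $C_1\geq1$ does not depend on $m$. By Lemma~\ref{lemurn}, it follows that
\be
\limsup_{n\to\infty}\frac1n\log\EX\left[\frac{e^{2\langle k,S_n\rangle}}{\qu_n}\right]\leq\frac{\lambda(pk)}{p}+\frac1m\log\big(3C_1\|\psi_m\|_{8p'}\big).
\ee
The left-hand side depends on neither $m$ nor $p$. As $m\to\infty$, the upper limit of the last term is at most $\lambda(k)$ by Lemma~\ref{lemhyper}(b). Letting $p\downarrow1$ then gives \eqref{eqcrit}.
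\end{proof}

\subsection{Efficiency with partial feedback}

We now fix an arbitrary sensor and work under Assumption~\ref{hyp2}. The driven process is in general not an admissible sampler. We measure how well it can be imitated by
\be
v_n(k)=\inf\EX\left[\frac{Z_n^2}{q_n}\right],
\ee
where the infimum runs over all rules of length $n$ using the sensor. We have $v_n\geq1$ by the Cauchy--Schwarz inequality and $v_n\leq K^{2n}$ by taking $q_n=1$. In view of \eqref{eqZ}, $v_n$ is, up to bounded factors, the best relative second moment for estimating $\EX[e^{\langle k,S_n\rangle}]$.

\begin{theorem}
\label{thm2}
Let Assumption~\ref{hyp2} hold and fix a sensor.
\begin{enumerate}
\item[(a)] For every $k$, the following limits exist and are equal:
\be
\Delta_2(k)\equiv\lim_{n\to\infty}\frac1n\log v_n(k)=\lim_{n\to\infty}\frac1n\log\sup_x\EX_x\left[\frac{Z_n^2}{\qu_n}\right].
\ee
\item[(b)] If $\Delta_2$ vanishes identically, the urn sampler is efficient for every good set, for $X_0\sim\mu$ as well as for every fixed starting point.
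\item[(c)] Under Assumption~\ref{hyp3}, the following are equivalent: the urn sampler is efficient for $B$; some sampler with the same sensor is efficient for $B$; $\Delta_2(k)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $m>\ell$ and choose a rule of length $m-\ell$ whose cost $\EX[Z_{m-\ell}^2/q_{m-\ell}]$ is at most $2v_{m-\ell}$. Replacing each $\theta_t$ by $(1-1/m)\theta_t+1/m$ multiplies the cost by at most $4$. The densities are now bounded below, so Lemma~\ref{lemsimple} and dominated convergence give a simple rule with cost at most $9v_{m-\ell}$.

Let $\theta$ be the rule of length $m$ that makes $\ell$ unbiased steps and then applies this simple rule. After the unbiased steps, the law of the state is at most $C_0\mu$, whatever the starting point. Hence
\be
\sup_x\EX_x[Z_m^2/q_m^\theta]\leq C_2\,v_{m-\ell},\qquad C_2=9C_0K^{2\ell}.
\ee
The Markov property at the multiples of $m$ yields
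\be
\limsup_{n\to\infty}\frac1n\log\sup_x\EX_x[Z_n^2/q_n^\theta]\leq\frac1m\log(C_2\,v_{m-\ell}).
\label{eqblock}
\ee
The left-hand side is at least $\limsup_n n^{-1}\log v_n$. Taking the lower limit in $m$ shows that $\Delta_2(k)$ exists. When $m$ is a power of two, Lemma~\ref{lemurn} allows us to replace $q_n^\theta$ by $\qu_n$ in \eqref{eqblock}, which gives the upper bound for the urn sampler as $m\to\infty$. The lower bound holds by the definition of $v_n$.

(b) By (a) and \eqref{eqZ}, condition \eqref{eqcrit} holds under $P$ and under each $P_x$. The proof of Lemma~\ref{lemchernoff} applies in either case.

(c) On the event $\{M_n\geq b\}$ we have $Z_n\geq c\,e^{nI(b)}$ for some $c>0$, so
\be
\EX[\idf_{M_n\in B}/\qu_n]\leq c^{-2}e^{-2nI(b)}\,\EX[Z_n^2/\qu_n].
\ee
The urn sampler is therefore efficient if $\Delta_2(k)=0$. It remains to prove that no sampler is efficient if $\Delta_2(k)>0$.

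Take a small $\alpha>0$ and set $s=\lfloor\alpha n\rfloor$. Given $\cF_s$, the event $\{M_n\in B\}$ requires the average over the last $n-s$ steps to be at least
\be
b'=b+\frac{sb-S_s}{n-s},\qquad|b'-b|\leq4\alpha\|g\|_\infty.
\ee
The LDP lower bound is uniform in the starting point. It is also uniform for $b'$ near $b$, by monotonicity in $b'$ and continuity of $I$. Since $I(b')\leq I(b)+k(b'-b)+O(\alpha^2)$, we obtain
\be
\log P(M_n\in B\mid\cF_s)\geq-nI(b)+kS_s-s\lambda(k)-C\alpha^2n-o(n),
\label{eqcond}
\ee
where $C$ does not depend on $\alpha$ and the error term is deterministic.

For any rule of length $n$, the conditional expectation $q_{n,s}=\EX[q_n\mid\cF_s]$ is the product of its first $s$ densities, and so is the density of a rule of length $s$. The conditional Cauchy--Schwarz inequality, \eqref{eqcond} and \eqref{eqZ} give
\be
\EX\left[\frac{\idf_{M_n\in B}}{q_n}\right]\geq\EX\left[\frac{P(M_n\in B\mid\cF_s)^2}{q_{n,s}}\right]\geq v_s(k)\,e^{-2nI(b)-2C\alpha^2n-o(n)}.
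\ee
The relative second moment thus grows at an exponential rate of at least $\alpha\Delta_2(k)-2C\alpha^2$, which is positive for small $\alpha$.
\end{proof}

\subsection{Sample size}

An estimator can be accurate with high probability even though its variance is large \cite{cd,bai}. The sample size that is really needed is governed by a second exponent.

Let $\Pi$ be the conditional law of $X_0$ given $(Y_t,U_t)_{t\leq0}$ under $\tP$, and define
\be
\Delta_1(k)=\tE\left[\log\frac{z(X_0,U_1)}{\bar z(U_1)}\right],\qquad\bar z(u)=\int z(x,u)\,\Pi(dx).
\label{eqdelta1}
\ee
This is the conditional mutual information, in the driven process, between the present state and the next random number, given everything that the sampler has seen.

The best imitation of the driven process in this sense is the sampler $q_n^*$ with densities
\be
\theta_t^*(u)=\tE[z(X_{t-1},u)\mid Y_0,U_1,\ldots,Y_{t-1}]\in[K^{-1},K].
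\ee
Under $\tP$, $\theta_t^*$ is the conditional density of $U_t$ given $Y_0,U_1,\ldots,Y_{t-1}$. Conditioning one step at a time, we get for every sampler
\be
\tE[q_n/q_n^*]=1.
\label{eqmart}
\ee

The growth of $q_n^*$ follows from Breiman's argument \cite{breiman}. After a time shift by $t-1$, the density $\theta_t^*$ converges to $\bar z$ in $L^1(\tP\otimes du)$, by martingale convergence. All the densities lie in $[K^{-1},K]$, so $\log\theta_t^*(U_t)$ differs from the shifted copy of $\log\bar z(U_1)$ by a term that tends to zero in $L^1(\tP)$. The ergodic theorem then gives
\be
\frac1n\log q_n^*\to H\equiv\tE[\log\bar z(U_1)],\qquad\frac1n\log\frac{Z_n}{q_n^*}\to\Delta_1(k)\qquad\text{in }L^1(\tP).
\label{eqsmb}
\ee
Under Assumption~\ref{hyp3}, $\tE[\log z(X_0,U_1)]=I(b)$, so that $H=I(b)-\Delta_1(k)$.

\begin{theorem}
\label{thm3}
Let Assumptions~\ref{hyp2} and \ref{hyp3} hold and fix a sensor.
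\begin{enumerate}
\item[(a)] If $\liminf_n n^{-1}\log N_n>\Delta_1(k)$, then $\hat p_n^{N_n}/p_n\to1$ in probability for the urn sampler.
\item[(b)] If $\limsup_n n^{-1}\log N_n<\Delta_1(k)$, then $\hat p_n^{N_n}/p_n\to0$ in probability for every sampler with that sensor.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P^B=P(\cdot\mid M_n\in B)$ and $R=\idf_{M_n\in B}/(p_nq_n)=dP^B/dQ_n$. The ratio $\hat p_n^N/p_n$ is an average of $N$ independent copies of $R$. As in \cite{cd}, truncating $R$ at a level $a>0$ gives
\begin{align}
\EX_{Q_n}\big|\hat p_n^N/p_n-1\big|&\leq\sqrt{a/N}+2P^B(R>a),\label{eqcd1}\\
Q_n(\hat p_n^N/p_n>\epsilon)&\leq N/a+\epsilon^{-1}P^B(R\leq a).\label{eqcd2}
\end{align}
Indeed, $R\idf_{R\leq a}$ has mean $P^B(R\leq a)$ and second moment at most $a$, while $Q_n(R>a)\leq1/a$. We therefore need the typical size of $q_n$ under $P^B$. To find it, we use Lemma~\ref{lemcond} in Appendix~\ref{appcond}, which states that, for each $\alpha\in(0,1)$ and large $n$,
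\be
P^B\leq C\sqrt n\,\tP\ \text{ on }\cF_n,\qquad P^B\leq C_\alpha\tP\ \text{ on }\cF_{\lfloor\alpha n\rfloor}.
\label{eqcontig}
\ee

(a) Fix $\epsilon>0$. By \eqref{eqsmb}, Lemma~\ref{lemsimple} and bounded convergence, there is a simple rule $\theta$, whose length $m$ is a power of two, such that $\tE[\log q_m^\theta]\geq m(H-\epsilon)$. Up to a bounded term, $\log q_n^\theta$ is a bounded additive functional of the chain formed by the successive blocks of length $m$. That chain is uniformly recurrent under $\tP$, so deviations from its law of large numbers are exponentially unlikely. The first bound in \eqref{eqcontig} and Lemma~\ref{lemurn} then give
\be
P^B\big(\qu_n<e^{n(H-3\epsilon)}\big)\to0.
\ee
Since $p_n=e^{-nI(b)+o(n)}$ and $\epsilon$ is arbitrary, $P^B(R>e^{\rho n})\to0$ for every $\rho>\Delta_1(k)$. We conclude from \eqref{eqcd1} with $a=e^{\rho n}$ and $\rho<\liminf_n n^{-1}\log N_n$.

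(b) By \eqref{eqmart} and Markov's inequality, $\tP(q_n>e^{\epsilon n}q_n^*)\leq e^{-\epsilon n}$, so this event also has vanishing probability under $P^B$. With $s=\lfloor\alpha n\rfloor$, we have $q_n^*\leq K^{n-s}q_s^*$. Moreover, $P^B(q_s^*>e^{s(H+\epsilon)})\to0$ by \eqref{eqsmb} and the second bound in \eqref{eqcontig}. Hence, with $P^B$-probability tending to one,
\be
\frac1n\log q_n\leq\alpha H+(1-\alpha)\log K+3\epsilon.
\ee
Taking $\alpha$ close to $1$ and $\epsilon$ small, we find that $P^B(R\leq e^{\rho n})\to0$ for every $\rho<\Delta_1(k)$. We conclude from \eqref{eqcd2} with $a=e^{\rho n}$ and $\rho>\limsup_n n^{-1}\log N_n$.
\end{proof}

By a diagonal argument, a sub-exponential sample size is thus sufficient if and only if $\Delta_1(k)=0$.

\subsection{Blind sampling and Lyapunov exponents}

We now determine when the state need not be read at all. The answer involves the maps $F(\cdot,u)$ themselves, and not only the transition probabilities that they generate.

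\begin{assumption}
\label{hyp4}
The state space is the torus $\torus^d$ and $\mu$ has a bounded density. The maps $F(\cdot,u)$ are smooth, with derivatives of each order bounded uniformly in $u$, and $g(\cdot,u)$ is Lipschitz uniformly in $u$.
\end{assumption}

Write $X_n=\phi_n(X_0)$ for the random flow, and let $s_1\geq\cdots\geq s_d$ be the singular values of $D\phi_n(X_0)$. By the subadditive ergodic theorem, the \emph{Lyapunov exponents} $\chi_i=\lim_n n^{-1}\log s_i\in[-\infty,\infty)$ exist and are constant almost surely under $\tP$. They describe the original maps along the driven trajectories, and so depend on $k$.

The expansion factor $J_n=\prod_i\max(1,s_i)$ is the norm of the map induced by $D\phi_n$ on the exterior algebra, and is therefore submultiplicative. We set
\be
\chi^+=\lim_{n\to\infty}\frac1n\tE[\log J_n]=\sum_i\max(0,\chi_i),\qquad\Lambda=\lim_{n\to\infty}\frac1n\log\sup_x\tE_x[J_n^{1/2}].
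\ee
The second quantity is a moment Lyapunov exponent of order $1/2$.

We call the driven process \emph{observable} if the laws of $(U_t)_{t\geq1}$ under $\tP_x$ and $\tP_{x'}$ are different whenever $x\neq x'$. Some condition of this kind is needed for a lower bound, since a chaotic subsystem that has no influence on the observable cannot matter. A simple criterion for diffusions is given in Sec.~\ref{secdiff}.

\begin{theorem}
\label{thm4}
Let Assumptions~\ref{hyp2} and \ref{hyp4} hold, let the sensor be constant, and fix $k$.
\begin{enumerate}
\item[(a)] We have $\Delta_1(k)\leq\chi^+$ and $\Delta_2(k)\leq2\Lambda$.
\item[(b)] If the driven process is observable, then $\Delta_1(k)=0$ if and only if $\chi_1\leq0$.
\item[(c)] If $d=1$ and the maps $F(\cdot,u)$ are diffeomorphisms, then both inequalities in (a) are equalities.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We construct a blind sampler that guesses the itinerary of the state. Note first that $e^{-n\lambda(k)}\EX_x[e^{\langle k,S_n\rangle}]=r_k(x)\,\tE_x[1/r_k(X_n)]$ is continuous in $x$ and, by uniform recurrence, converges uniformly to a positive multiple of $r_k$. Thus $r_k$ is continuous, and the functions $\log z(\cdot,u)$ are equicontinuous.

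Fix $m$ and tile $\torus^d$ by cubes $c$ of side $\delta$ and center $x_c$. Given $\bu\in[0,1)^m$, call a cube a \emph{successor} of $c$ if it meets $\phi_m(c)$. For $\delta$ small enough, we have for all $\bu$ and all $x\in c$
\be
Z_m(x,\bu)\leq2Z_m(x_c,\bu),\qquad J_m(x_c,\bu)\leq2J_m(x,\bu).
\label{eqdist}
\ee
Moreover, $\phi_m(c)$ lies within a distance $\delta$ of the image of $c$ under the linearization of $\phi_m$ at $x_c$. By comparing volumes, as in \cite{ruelle}, we see that $c$ has at most $C_dJ_m(x_c,\bu)$ successors, where $C_d\geq1$ depends only on $d$.

Let $n=m\nu$, split $\bu\in[0,1)^n$ into blocks $\bu_0,\ldots,\bu_{\nu-1}$, and define for $\beta\in\{1/2,1\}$
\be
w(\bu)=\sum_{c_0,\ldots,c_{\nu-1}}\ \prod_{i=0}^{\nu-1}\frac{Z_m(x_{c_i},\bu_i)}{J_m(x_{c_i},\bu_i)^{\beta}}.
\ee
The sum runs over the sequences in which each $c_{i+1}$ is a successor of $c_i$ for the block $\bu_i$. Summing and integrating from the last block to the first, we get
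\be
\int w(\bu)\,d\bu\leq\delta^{-d}\Big(C_d\sup_x\tE_x[J_m^{1-\beta}]\Big)^\nu.
\ee
Whatever the starting point, the sum contains the sequence of cubes actually visited at the times $im$. Keeping only this term and using \eqref{eqdist}, we find that the blind rule $q_n=w/\int w$ satisfies
\be
\frac{Z_n}{q_n}\leq\delta^{-d}\Big(4C_d\sup_x\tE_x[J_m^{1-\beta}]\Big)^\nu\ \prod_{i=0}^{\nu-1}J_m(X_{im},\bu_i)^\beta.
\label{eqshadow}
\ee

Take $\beta=1$. By \eqref{eqmart} and Jensen's inequality, $\tE[\log(Z_n/q_n^*)]\leq\tE[\log(Z_n/q_n)]$. With \eqref{eqsmb} and \eqref{eqshadow}, this gives
\be
m\Delta_1(k)\leq\log(4C_d)+\tE[\log J_m].
\ee
Take next $\beta=1/2$. Since $\EX_x[Z_n^2/q_n]=\tE_x[Z_n/q_n]$, the Markov property and \eqref{eqshadow} give
\be
m\Delta_2(k)\leq\log(4C_d)+2\log\sup_x\tE_x[J_m^{1/2}].
\ee
Both claims follow on dividing by $m$ and letting $m\to\infty$.

(b) If $\chi_1\leq0$, then $\Delta_1(k)=0$ by (a). For the converse, suppose that $\Delta_1(k)=0$ and $\chi_1>0$.

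We first show that the past random numbers determine the state. The conditional density of $(U_1,\ldots,U_n)$ given $(U_t)_{t\leq0}$ is $\bar Z_n=\int Z_n(x,\cdot)\,\Pi(dx)$. It is also the product of $n$ shifted copies of $\bar z(U_1)$. Consequently,
\be
0=n\Delta_1(k)=\tE\left[\int\Pi(dx)\int Z_n(x,\bu)\log\frac{Z_n(x,\bu)}{\bar Z_n(\bu)}\,d\bu\right].
\ee
The inner integral is a relative entropy. Almost surely, therefore, $\Pi$-almost every $x$ satisfies $Z_n(x,\cdot)=\bar Z_n$ almost everywhere for all $n$. By observability, at most one point has this property, so $\Pi$ is a point mass. This means that $X_0$ is almost surely a function of $(U_t)_{t\leq0}$.

Apply Lemma~\ref{lemvol} of Appendix~\ref{appvol} with $\chi=\chi_1/2$, and let $m$, $\delta$ and $\eta$ be the constants that it provides. By the previous paragraph, there are an integer $s$ and a measurable map $\Psi$ such that
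\be
\tP\big(\mathrm{dist}(X_0,\Psi(U_{1-s},\ldots,U_0))>\delta\big)\leq\eta/4.
\ee
For $n=m\nu$ and $1\leq i\leq\nu$, set $\hat x_i=\Psi(U_{im+1-s},\ldots,U_{im})$ if $im\geq s$, and $\hat x_i=0$ otherwise. These points depend only on $\mathbf U=(U_1,\ldots,U_n)$. Let $\Gamma(\mathbf U)$ be the corresponding set in Lemma~\ref{lemvol}.

The expected number of indices with $\mathrm{dist}(X_{im},\hat x_i)>\delta$ is at most $s+\eta\nu/4$. For large $\nu$, their number is therefore at most $\eta\nu$ with probability at least $1/2$. In addition, $\|D\phi_n(X_0)\|\geq e^{\chi n}$ with probability tending to one. Hence
\be
\tP(X_0\in\Gamma(\mathbf U))\geq1/2-o(1).
\label{eqhalf}
\ee
On the other hand, $q_n^*$ is a probability density that depends only on $\bu$, and $\tilde\mu$ has a bounded density. Lemma~\ref{lemvol} thus gives
\be
\tP\big(X_0\in\Gamma(\mathbf U),\ Z_n\leq e^{\chi n/4}q_n^*\big)\leq e^{\chi n/4}\int q_n^*(\bu)\,\tilde\mu(\Gamma(\bu))\,d\bu\leq Ce^{-\chi n/4}.
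\ee
Finally, $\tP(Z_n>e^{\chi n/4}q_n^*)\to0$ by \eqref{eqsmb}, because $\Delta_1(k)=0$. This contradicts \eqref{eqhalf}.

(c) A diffeomorphism of the circle satisfies $\int|\phi_n'(x)|\,dx=1$. Since $J_n\leq1+|\phi_n'|$ and $\mu$ has a bounded density, integrating first over $X_0$ shows that
\be
\EX[q_nJ_n]\leq C
\label{eqlength}
\ee
for every blind rule, with $C$ independent of $n$. In particular, $\tE[J_nq_n^*/Z_n]$ is bounded. By Jensen's inequality, $\tE[\log J_n]\leq\tE[\log(Z_n/q_n^*)]+O(1)$, which gives $\chi^+\leq\Delta_1(k)$.

The Cauchy--Schwarz inequality and \eqref{eqlength} also give
\be
\big(\EX[Z_nJ_n^{1/2}]\big)^2\leq\EX[Z_n^2/q_n]\,\EX[q_nJ_n]\leq C\,\EX[Z_n^2/q_n].
\ee
By Assumption~\ref{hyp2} and the boundedness of $Z_\ell$ and $J_\ell$, the quantity $\sup_x\tE_x[J_{n+\ell}^{1/2}]$ is at most a constant times $\EX[Z_nJ_n^{1/2}]$. Taking the infimum over the blind rules, we obtain $2\Lambda\leq\Delta_2(k)$.
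\end{proof}

\subsection{Interpretation and special cases}

Theorems~\ref{thm2} and \ref{thm3} separate two kinds of ignorance. In their setting, not knowing the model changes neither the possibility of efficient sampling nor the exponent of the sample size. Not seeing the state has a cost, which is given by $\Delta_1$ and $\Delta_2$ and which no design of the sampler can avoid. These exponents can therefore be used to measure the quality of a reaction coordinate.

Both costs vanish if, for some fixed $s$, the state $X_s$ is almost surely a function of $(Y_0,U_1,\ldots,Y_s)$. Indeed, a sampler that knows the model can then make $s$ unbiased steps, reconstruct the state, and follow the driven process afterwards, so that $Z_n/q_n\leq K^s$. By Theorem~\ref{thm2}(b), the urn sampler is then efficient for all good sets, although it does not know the reconstruction map.

The randomness of $X_0$ is essential in the lower bounds, since a sampler that knows both $F$ and the starting point can compute the state by itself. For fixed starting points, the meaning of $\Delta_2(k)>0$ is that no single sampler is efficient for $B$ uniformly in the starting point.

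Blind sampling can also be seen as a dynamical counterpart of the partial tilting of \cite{gt}: all the random inputs are modified except one, namely $X_0$. In Theorem~\ref{thm4} this variable is bounded, and its influence on the law of $X_t$ decays exponentially. It can nevertheless ruin every blind sampler. The reason is that a chaotic trajectory, for given random numbers, keeps depending on finer and finer digits of $X_0$, which the sampler has to guess.

\section{Examples}
\label{secex}

\subsection{Finite Markov chains}

An irreducible aperiodic chain on a finite set, with a bounded observable, satisfies Assumption~\ref{hyp2}. The blind rule $q_n=\sum_x\mu(x)Z_n(x,\cdot)$ satisfies $Z_n/q_n\leq1/\mu(X_0)$, so $v_n(k)\leq|\cX|$ for all $k$. By Theorem~\ref{thm2}(b), the blind urn sampler is efficient for all these chains, all bounded observables and all good sets. Its random numbers and weights can thus be generated before the model is chosen.

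If $F$ and $g$ use only $j$ digits of $u$, we can instead keep $j$ fixed and take the current state as the context. Then \eqref{eqregret} gives $q_n\geq(n+1)^{-2^j|\cX|}Z_n$ for every $k$. Under Assumption~\ref{hyp3}, it follows from \eqref{eqpn} below that the relative variance grows at most polynomially.

We note that the two-state kernel $p(x,y)e^{ky}/F_x$, with $F_x=\sum_yp(x,y)e^{ky}$, proposed in \cite{gt} as an alternative to the exponential tilting, is in fact a member of the tilted family. It corresponds to the parameter $k+\log(F_0/F_1)$, with eigenvector $e^{ky}$ and eigenvalue $F_0$. This agrees with the uniqueness result of \cite{bns}, which does not apply to the urn sampler because of its memory.

\subsection{Diffusion processes}
\label{secdiff}

A diffusion takes the form \eqref{eqmodel} when it is observed at integer times and $U_t$ encodes the Brownian increments on $[t-1,t]$. Any measurable encoding can be used. The observable is then
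\be
M_n=\frac1n\int_0^nf(X_t)\,dt.
\ee
Reversible diffusions satisfying a logarithmic Sobolev inequality are hyperbounded \cite{gross}. In particular, the stationary Ornstein--Uhlenbeck process with $f(x)=x$ satisfies Assumption~\ref{hyp1}, since $M_n$ is Gaussian. Theorem~\ref{thm1} applies to it, for convex and nonconvex sets alike, although the process is not uniformly recurrent.

Consider now the equation
\be
dX_t=A(X_t)\,dt+\sigma\,dB_t
\label{eqsde}
\ee
on $\torus^d$, where $\sigma>0$, the drift $A$ is smooth, and $f$ is smooth, real and not constant. Assumption~\ref{hyp2} holds by ellipticity. Assumption~\ref{hyp4} holds because the noise is additive, so that the derivatives of the flow solve ordinary differential equations with bounded coefficients. Finally, $\lambda''(k)$ is the asymptotic variance of a nonconstant function of an elliptic diffusion, and so is positive.

The driven process is observable if $k\neq0$ and $f$ is not invariant under any nonzero translation of the torus. To see this, let $X$ and $X'$ solve \eqref{eqsde} with the same noise, starting from two points $x$ and $x'$ that give the same law to the driven noise. The continuous-time versions of the martingales \eqref{eqZ} then coincide, so that
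\be
\log\frac{r_k(X'_t)}{r_k(X_t)}=\log\frac{r_k(x')}{r_k(x)}+k\int_0^t\big(f(X_s)-f(X'_s)\big)\,ds.
\label{eqobs}
\ee
Both sides are continuous functions of the Brownian path, so the identity holds for every continuous path starting from the origin.

By modifying the path on a short interval just before $t>0$, we can translate $X_t$ and $X'_t$ by any common vector $y$, without changing the right-hand side of \eqref{eqobs} in the limit. The average of the left-hand side over $y\in\torus^d$ is zero. Hence the right-hand side vanishes for all $t>0$, and $f(X_t)=f(X'_t)$ for all paths. A similar translation just after time $0$ gives $f(x+y)=f(x'+y)$ for all $y$, so $x=x'$.

For such $f$, Theorems~\ref{thm3} and \ref{thm4} give a complete alternative for the event $\{M_n\geq\lambda'(k)\}$ with $k>0$. If $\chi_1\leq0$, the blind urn sampler is accurate with a sub-exponential number of trajectories. If $\chi_1>0$, every blind sampler needs exponentially many.

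\subsection{Diffusion on a ring}

Both exponents can be found for \eqref{eqsde} on the circle $\reals/2\pi\mathbb Z$ with
\be
A(x)=\omega-\gamma\sin x,\qquad f(x)=A'(x)=-\gamma\cos x,\qquad\gamma>0.
\ee
The flow consists of diffeomorphisms with derivative $\phi_n'=e^{S_n}$. Therefore $\chi_1=\lambda'(k)$, and \eqref{eqZ} shows that $\tE_x[e^{S_n/2}]$ grows at the exponential rate $\lambda(k+1/2)-\lambda(k)$. Theorem~\ref{thm4}(c) gives
\be
\Delta_1(k)=\max\{0,\lambda'(k)\},\qquad\Delta_2(k)=2\max\{0,\lambda(k+\tfrac12)-\lambda(k)\}.
\ee

Here $\lambda(k)$ is the principal eigenvalue of $\frac{\sigma^2}{2}\partial^2+A\partial+kA'$. The adjoint of this operator is $\frac{\sigma^2}{2}\partial^2-A\partial+(k-1)A'$, which the reflection $x\mapsto\pi-x$ transforms into the original operator with $1-k$ in place of $k$. The strictly convex function $\lambda$ is thus symmetric about $1/2$. For all $\omega$, $\gamma$ and $\sigma$, the event $\{M_n\geq b\}$ with $b=\lambda'(k)$ consequently falls into one of three regimes:
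\begin{itemize}
\item $0<k\leq1/4$: The blind urn sampler is asymptotically efficient.
\item $1/4<k\leq1/2$: Every blind sampler has an exponentially large relative variance, yet the blind urn sampler is accurate in probability with a sub-exponential sample.
\item $k>1/2$: Now $b>0$, and the critical sample size for blind sampling is $e^{nb}$ on the exponential scale.
\end{itemize}
With full feedback, the urn sampler is efficient in all three regimes. The original dynamics has the negative Lyapunov exponent $\lambda'(0)$, so the failure of blind sampling is due here entirely to the instability of the rare trajectories.

Several questions remain open. We have not expressed $\Delta_2$ through the dynamics in dimension $d\geq2$, where Theorem~\ref{thm4}(a) gives only an upper bound. We do not know whether the equivalence between the first two statements of Theorem~\ref{thm2}(c) extends to nonconvex sets. Observables lacking some exponential moments, such as quadratic functionals of linear diffusions, are not covered. For applications, the main problem is to choose contexts for which the sub-exponential factors are moderate.

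\appendix

\section{Hyperbounded chains}
\label{apphyper}

We prove here the two estimates used for Theorem~\ref{thm1}. The first does not use the LDP.

\begin{lemma}
\label{lemhyper}
Let Assumption~\ref{hyp1} hold, and let $C_1\geq1$ be the norm of $T^\ell$ from $L^2(\mu)$ to $L^4(\mu)$.
\begin{enumerate}
\item[(a)] If $m\geq\ell$ and $H_i\geq0$ is a function of $(X_{im},U_{im+1},\ldots,U_{(i+1)m})$ for $0\leq i<\nu$, then
\be
\EX\Big[\prod_iH_i\Big]\leq\prod_i\big(C_1\|H_i\|_8\big).
\ee
\item[(b)] For every $a\in[1,\infty)$, the function $\psi_m(x)=\EX_x[e^{\langle k,S_m\rangle}]$ satisfies
\be
\limsup_{m\to\infty}\frac1m\log\|\psi_m\|_a\leq\lambda(k).
\ee
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Shift $H_i$ to the first block and define the operator $A_i\varphi(x)=\EX_x[H_i^2\,(T^m\varphi)(X_m)]$. By the inequalities of Jensen and H\"older and by stationarity,
\be
\|A_i\varphi\|_2\leq\|H_i^2\|_4\,\|T^m\varphi\|_4\leq C_1\|H_i\|_8^2\,\|\varphi\|_2.
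\ee
The Markov property then gives
\be
\EX\Big[\prod_{i\text{ even}}H_i^2\Big]=\int A_0A_2\cdots1\,d\mu\leq\prod_{i\text{ even}}\big(C_1\|H_i\|_8^2\big).
\ee
The same bound holds for the odd indices. We combine the two with the Cauchy--Schwarz inequality.

(b) The operator $T$ is a contraction of $L^1(\mu)$ and of $L^\infty(\mu)$. By Riesz--Thorin interpolation, $T^\ell$ maps $L^p$ boundedly into $L^{2p}$ for $p\geq2$, and into $L^q$ with $1-1/q=\frac32(1-1/p)$ for $1<p\leq2$. Given $p\in(1,2)$, we can therefore find $s$ such that $T^s$ is bounded from $L^p$ to $L^{2a}$.

Let $p'$ be conjugate to $p$. The Markov property and H\"older's inequality give
\be
\psi_m(x)\leq\big(\EX_x[e^{p'\langle k,S_s\rangle}]\big)^{1/p'}\big(T^s(\psi_{m-s}^p)(x)\big)^{1/p}.
\ee
The first factor belongs to $L^{2a}(\mu)$ and does not depend on $m$. Hence
\be
\|\psi_m\|_a\leq C\|T^s(\psi_{m-s}^p)\|_{2a}^{1/p}\leq C'\|\psi_{m-s}\|_{p^2}\leq C'\|e^{\langle k,S_{m-s}\rangle}\|_{p^2},
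\ee
where the last step is Jensen's inequality. The upper limit in (b) is thus at most $\lambda(p^2k)/p^2$, and we let $p\downarrow1$.
\end{proof}

\section{Conditioned process}
\label{appcond}

We use the Berry--Esseen theorem for bounded additive functionals of uniformly ergodic chains \cite{nagaev,hh}. Under Assumptions~\ref{hyp2} and \ref{hyp3}, it states that
\be
\sup_{x\in\cX,\,y\in\reals}\Big|\tP_x\Big(S_n-nb\leq y\sqrt{n\lambda''(k)}\Big)-\Phi(y)\Big|\leq\frac{C}{\sqrt n},
\label{eqbe}
\ee
where $\Phi$ is the standard normal distribution function.

\begin{lemma}
\label{lemcond}
Under Assumptions~\ref{hyp2} and \ref{hyp3}, the bounds \eqref{eqcontig} hold for all large $n$.
\end{lemma}

\begin{proof}
By \eqref{eqZ}, the density of $P$ with respect to $\tP$ on $\cF_n$ is within constant factors of $e^{-nI(b)}e^{-k(S_n-nb)}$. If $a$ is a large enough constant, \eqref{eqbe} gives $\tP(0\leq S_n-nb\leq a)\geq n^{-1/2}$ for large $n$. Consequently, for some $c>0$,
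\be
p_n\geq c\,n^{-1/2}e^{-nI(b)},
\label{eqpn}
\ee
and so
\be
\frac{dP^B}{d\tP}\leq C\sqrt n\,e^{-k(S_n-nb)}\,\idf_{S_n\geq nb}.
\label{eqdens}
\ee
This proves the first bound.

By \eqref{eqbe} again, $S_n$ falls in any given interval of unit length with $\tP_x$-probability at most $C/\sqrt n$. Summing over such intervals, we get $\tE_x[e^{-k(S_n-y)}\idf_{S_n\geq y}]\leq C/\sqrt n$ for all $x$ and $y$. The conditional expectation of \eqref{eqdens} given $\cF_s$ is therefore at most $C\sqrt{n/(n-s)}$, which proves the second bound.
\end{proof}

\section{Volume of expanding orbits}
\label{appvol}

The next lemma says that the starting points whose orbits expand, while staying close to a prescribed sequence most of the time, occupy an exponentially small volume. Its proof is Yomdin's reparametrization argument \cite{yomdin}, which is elementary for curves.

\begin{lemma}
\label{lemvol}
Let Assumption~\ref{hyp4} hold and let $\chi>0$. There are an integer $m$ and constants $\delta,\eta>0$ with the following property. For $n=m\nu$, $\bu\in[0,1)^n$ and $\hat x_1,\ldots,\hat x_\nu\in\torus^d$, let $\Gamma$ be the set of points $x$ such that $\|D\phi_n(x)\|\geq e^{\chi n}$ and $\mathrm{dist}(\phi_{im}(x),\hat x_i)\leq\delta$ for all but at most $\eta\nu$ indices $i$. For large $\nu$, the Lebesgue measure of $\Gamma$ is at most $e^{-\chi n/2}$, uniformly in $\bu$ and in the points $\hat x_i$.
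\end{lemma}

\begin{proof}
Let $a\geq1$ bound the first derivatives of the maps $F(\cdot,u)$. Fix integers $\kappa\geq2$ and $m$, to be chosen below, and put $A=2a^m$. Call a curve $\tau:[0,1]\to\torus^d$ \emph{small} if its derivatives of orders $1,\ldots,\kappa$ are bounded by $\delta$. A \emph{piece} of a curve is its restriction to a closed subinterval, reparametrized affinely by $[0,1]$.

Let $\varphi$ be a composition of $m$ of the maps $F(\cdot,u)$ and let $\tau$ be small. By the chain rule, the derivatives of $\varphi\circ\tau$ of orders $1,\ldots,\kappa$ are bounded by $a^m\delta+O(\delta^2)$. We choose $\delta$, depending on $m$ and $\kappa$, so that this is at most $A\delta$ and $A\delta<1/4$. Then $\varphi\circ\tau$ can be cut into at most $2A$ small pieces.

We claim that the parameters at which $\varphi\circ\tau$ is within $\delta$ of a given point $\hat x$ can be covered by at most $c_\kappa A^{1/\kappa}$ small pieces, where $c_\kappa\geq1$ does not depend on $m$. To prove this, cut $\varphi\circ\tau$ into $\lceil A^{1/\kappa}\rceil$ equal pieces. Each piece $\xi$ satisfies $|\xi^{(\kappa)}|\leq\delta$. Its lift to $\reals^d$ has diameter less than $1/4$, so it comes within $\delta$ of at most one lift of $\hat x$. It also lies within $\delta$ of its Taylor polynomial $\pi$ of degree $\kappa-1$. The parameters to be covered therefore belong to the set $\{|\pi-\hat x|^2\leq4\delta^2\}$, which is a union of at most $2\kappa$ closed intervals.

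On each of these intervals, after reparametrization, we have $|\xi-\hat x|\leq3\delta$ and $|\xi^{(\kappa)}|\leq\delta$. By the Landau--Kolmogorov inequality on $[0,1]$, the intermediate derivatives are at most $\delta$ times a constant depending only on $\kappa$. One more subdivision, into a number of pieces depending only on $\kappa$, proves the claim.

Now fix a closed line of $\torus^d$ parallel to the $l$th coordinate axis, and a set of at most $\eta\nu$ exceptional indices. Cut the line into $\lceil1/\delta\rceil$ small pieces and apply the $\nu$ successive blocks of $m$ maps. We use the subdivision into at most $2A$ pieces at the exceptional indices, and the claim at the others. Since there are at most $2^\nu$ exceptional sets, the points of $\Gamma$ on the line are covered by at most
\be
\lceil1/\delta\rceil\,\big(2c_\kappa A^{1/\kappa}(2A)^\eta\big)^\nu
\ee
intervals $V$, on each of which $\phi_n$ is a small curve. The exponential rate of this number with respect to $n$ is at most
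\be
\frac{\log(2c_\kappa)}{m}+\frac{\log(2a)}{\kappa}+\eta\log(4a).
\ee
We make it smaller than $\chi/4$ by choosing first $\kappa$ and $\eta$, and then $m$.

Smallness implies that $|V|\sup_V|\partial_l\phi_n|\leq\delta\leq1$. An interval containing a point where $|\partial_l\phi_n|\geq e^{\chi n}/\sqrt d$ thus has length at most $\sqrt d\,e^{-\chi n}$. Every point of $\Gamma$ satisfies this inequality for some $l$. Integrating over the lines and summing over $l$, we find that $\Gamma$ has measure $O(e^{-3\chi n/4})$, which proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{dembo} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. (Springer, New York, 1998).

\bibitem{touchette} H. Touchette, ``The large deviation approach to statistical mechanics,'' Phys. Rep. \textbf{478}, 1 (2009).

\bibitem{bucklew} J. A. Bucklew, \emph{Introduction to Rare Event Simulation} (Springer, New York, 2004).

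\bibitem{chetrite} R. Chetrite and H. Touchette, ``Nonequilibrium Markov processes conditioned on large deviations,'' Ann. Henri Poincar\'e \textbf{16}, 2005 (2015).

\bibitem{bns} J. A. Bucklew, P. Ney, and J. S. Sadowsky, ``Monte Carlo simulation and large deviations theory for uniformly recurrent Markov chains,'' J. Appl. Probab. \textbf{27}, 44 (1990).

\bibitem{gw} P. Glasserman and Y. Wang, ``Counterexamples in importance sampling for large deviations probabilities,'' Ann. Appl. Probab. \textbf{7}, 731 (1997).

\bibitem{dw} P. Dupuis and H. Wang, ``Dynamic importance sampling for uniformly recurrent Markov chains,'' Ann. Appl. Probab. \textbf{15}, 1 (2005).

\bibitem{bnw} J. A. Bucklew, S. Nitinawarat, and J. Wierer, ``Universal simulation distributions,'' IEEE Trans. Inf. Theory \textbf{50}, 2674 (2004).

\bibitem{chanlai} H. P. Chan and T. L. Lai, ``Efficient importance sampling for Monte Carlo evaluation of exceedance probabilities,'' Ann. Appl. Probab. \textbf{17}, 440 (2007).

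\bibitem{gj} P. Glasserman and S. Juneja, ``Uniformly efficient importance sampling for the tail distribution of sums of random variables,'' Math. Oper. Res. \textbf{33}, 36 (2008).

\bibitem{ferre} G. Ferr\'e and H. Touchette, ``Adaptive sampling of large deviations,'' J. Stat. Phys. \textbf{172}, 1525 (2018).

\bibitem{coghi} F. Coghi and H. Touchette, ``Adaptive power method for estimating large deviations in Markov chains,'' arXiv:2211.00060.

\bibitem{jacobson} D. Jacobson and S. Whitelam, ``Direct evaluation of dynamical large-deviation rate functions using a variational ansatz,'' Phys. Rev. E \textbf{100}, 052139 (2019).

\bibitem{deo} A. Deo and K. Murthy, ``Achieving efficiency in black-box simulation of distribution tails with self-structuring importance samplers,'' Oper. Res., doi:10.1287/opre.2021.0331.

\bibitem{li} M. Li, H. Reimann, T. Schorlepp, and G. Stadler, ``Beyond exponential tilting: sharp asymptotics and improved importance sampling for rare events,'' arXiv:2610.27434.

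\bibitem{gt} A. Guyader and H. Touchette, ``Efficient large deviation estimation based on importance sampling,'' J. Stat. Phys. \textbf{181}, 551 (2020), arXiv:2003.05274.

\bibitem{kt} R. E. Krichevsky and V. K. Trofimov, ``The performance of universal encoding,'' IEEE Trans. Inf. Theory \textbf{27}, 199 (1981).

\bibitem{mf} N. Merhav and M. Feder, ``Universal prediction,'' IEEE Trans. Inf. Theory \textbf{44}, 2124 (1998).

\bibitem{ds} J.-D. Deuschel and D. W. Stroock, \emph{Large Deviations} (Academic Press, Boston, 1989).

\bibitem{cd} S. Chatterjee and P. Diaconis, ``The sample size required in importance sampling,'' Ann. Appl. Probab. \textbf{28}, 1099 (2018).

\bibitem{bai} Y. Bai, Z. Huang, H. Lam, and D. Zhao, ``Over-conservativeness of variance-based efficiency criteria and probabilistic efficiency in rare-event simulation,'' arXiv:2110.12573.

\bibitem{beh} J. Beh, E. Flayac, J. Morio, and F. Simatos, ``Consistency considerations for rare-event importance sampling,'' arXiv:2611.10094.

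\bibitem{ruelle} D. Ruelle, ``An inequality for the entropy of differentiable maps,'' Bol. Soc. Brasil. Mat. \textbf{9}, 83 (1978).

\bibitem{yomdin} Y. Yomdin, ``Volume growth and entropy,'' Israel J. Math. \textbf{57}, 285 (1987).

\bibitem{tm} S. Tatikonda and S. Mitter, ``Control under communication constraints,'' IEEE Trans. Automat. Control \textbf{49}, 1056 (2004).

\bibitem{kawan} C. Kawan, ``Control of chaos with minimal information transfer,'' arXiv:2003.06935.

\bibitem{gingrich} T. R. Gingrich and P. L. Geissler, ``Preserving correlations between trajectories for efficient path sampling,'' J. Chem. Phys. \textbf{142}, 234104 (2015).

\bibitem{inn} I. Iscoe, P. Ney, and E. Nummelin, ``Large deviations of uniformly recurrent Markov additive processes,'' Adv. Appl. Math. \textbf{6}, 373 (1985).

\bibitem{breiman} L. Breiman, ``The individual ergodic theorem of information theory,'' Ann. Math. Statist. \textbf{28}, 809 (1957).

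\bibitem{gross} L. Gross, ``Logarithmic Sobolev inequalities,'' Amer. J. Math. \textbf{97}, 1061 (1975).

\bibitem{nagaev} S. V. Nagaev, ``More exact statements of limit theorems for homogeneous Markov chains,'' Theory Probab. Appl. \textbf{6}, 62 (1961).

\bibitem{hh} H. Hennion and L. Herv\'e, \emph{Limit Theorems for Markov Chains and Stochastic Properties of Dynamical Systems by Quasi-Compactness}, Lecture Notes in Mathematics 1766 (Springer, Berlin, 2001).

\end{thebibliography}

\end{document}
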